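# Lower Bounds for the Local Growth Function of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

The local growth function is estimated for methods that choose an algorithm from a given family and make at most $s$ more training errors than its best member. The data are arbitrary, the testing length $k$ and the number $s$ are fixed, and the total length $L$ grows. For families of VC-dimension $h$, the best worst-case value attainable by randomized methods is shown to be $L^{hk/(k+s)}$ up to a logarithmic factor, provided that $h\mid k$ and $k\mid s$. For monotone classifiers on partial orders of width $w$ and data with at most $m$ noisy outputs, it is $m^{wk/(k+2s)}$ up to a factor $O(\ln^2L)$, provided that $2w\mid k$ and $k\mid 2s$. The lower bounds cover all deterministic methods. On a finite object space $X$, the upper bounds hold for deterministic methods with an additional factor $O(L\ln|X|)$.

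We use the setting and notation of Vorontsov [1]. Let $X$ be an object space, $A$ be a family of algorithms $a\colon X\to\{0,1\}$, and $y^*\colon X\to\{0,1\}$ be an arbitrary target function. For a finite set $U\subset X$, put
$$n(a,U)=\sum_{x\in U}[a(x)\ne y^*(x)],\qquad n^*(U)=\min_{a\in A}n(a,U).$$
A learning method $\mu$ receives a training set $X^l$ with its outputs and returns an algorithm $\mu(X^l)\in A$.

Let $L=l+k$, where $l,k\ge1$. The error vector of an algorithm on $X^L$ records the objects on which it errs. The growth function $\Delta^A(L)$ is the largest number of error vectors that $A$ produces on $L$ objects. If the VC-dimension of $A$ is at most $h$, then $\Delta^A(L)\le(L+1)^h$ [2]. The local growth function $\Delta_L^l(\mu,X^L)$ counts only the error vectors of the algorithms $\mu(S)$, where $S$ runs over the $l$-element subsets of $X^L$.

The main bound of [1] estimates the fraction of partitions of $X^L$ on which a method overfits by the product of $\Delta_L^l$ and a hypergeometric factor. The replacement of $\Delta^A(L)$ by $\Delta_L^l$ is called localization. Its magnitude is left open in [1], where the only general estimate is
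$$\Delta_L^l\le\min\{\Delta^A(L),\,C_L^k\}.\tag{1}$$
We ask how far (1) can be improved by a choice of the method. Since a constant method has $\Delta_L^l=1$, some accuracy on the training set must be required.

**Definition 1.** A method $\mu$ has excess $s$, where $s\ge0$ is an integer, if $n(\mu(X^l),X^l)\le n^*(X^l)+s$ for all $X^l$ and $y^*$. A randomized method of excess $s$ is a probability distribution on such methods.

Excess zero means empirical risk minimization with an arbitrary rule for ties. A randomized method is drawn once and then used on all partitions, so the bound of [1] applies to each realization.

**Definition 2.** The optimal local growth of a family $A$ is
$$\Lambda(A)=\inf_\mu\ \sup_{y^*,\,X^L}\ \mathrm E\,\Delta_L^l(\mu,X^L),$$
where the infimum is over randomized methods of excess $s$. The arguments $L$, $k$, and $s$ are dropped.

Sets of algorithms obtainable from a fixed sample also underlie algorithmic luckiness [3]. Their entropy has been studied for $l=k$ under the name of conditional mutual information. It is $O(h\ln L)$ for a suitable empirical risk minimizer [4], and the logarithm cannot always be removed by methods that stay in $A$ [5]. On noise-free data, majority voting removes it for error vectors [6]. For i.i.d. data with arbitrary noise, only finite families can be learned with a list of likely outputs whose length is independent of the accuracy [7]. To our knowledge, the dependence of the local growth function on the excess has not been determined before.

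The lower bounds rest on a lemma about choosing small entries of an array. Let $h,t,p,M$ be positive integers, and let $D$ be the set of $h\times p$ arrays $d=(d_{ci})$ with entries in $\{0,1,\dots,M\}$. Write $d\prec d'$ if $d\le d'$ entrywise and the sums of the entries differ by exactly $t$. Put
$$B(h,t,p,M)=\frac1{2C_{t+h-1}^{t}}\left(\frac{p}{(M+1)\ln 2h}\right)^{t/M}.$$

**Lemma 1.** *Let $hM\ge t+s$ and $p\ge(M+1)\ln2h$. There is a distribution of $d'\in D$ with the following property. If a mapping $f\colon D\to\{1,\dots,p\}^h$ satisfies*
$$\sum_{c=1}^h d_{c,f_c(d)}\le s\tag{2}$$
*whenever every row of $d$ contains a zero, then*
$$\mathrm E\,|\{f(d):d\prec d'\}|\ge B(h,t,p,M).$$

**Proof.** Define $\theta\ge1$ by $\theta^M=p/((M+1)\ln2h)$. Let the entries be independent and take the value $j$ with probability proportional to $\theta^j$. An entry is zero with probability at least
$$\frac1{(M+1)\theta^M}=\frac{\ln2h}{p}.$$
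Hence a given row has no zero with probability at most $1/(2h)$. The set $D_0$ of arrays with a zero in every row therefore has probability at least $1/2$.

Let $d\in D_0$. By (2), the $h$ entries selected by $f(d)$ sum to at most $hM-t$. We can thus increase them by nonnegative integers $u_1,\dots,u_h$ with sum $t$ so that none exceeds $M$. Fix one such choice, and denote the resulting array by $d^+$. Then
$$d\prec d^+,\qquad \mathrm P(d^+)=\theta^t\,\mathrm P(d).$$

The array $d$ can be recovered from $d^+$, $f(d)$, and $(u_1,\dots,u_h)$. Consequently, each pair has at most $C_{t+h-1}^t$ preimages under $d\mapsto(d^+,f(d))$. The required expectation is the sum of $\mathrm P(d')$ over all pairs $(d',v)$ such that $v=f(d)$ for some $d\prec d'$. It is therefore at least
$$\frac1{C_{t+h-1}^t}\sum_{d\in D_0}\mathrm P(d^+)\ge\frac{\theta^t}{2C_{t+h-1}^t}.\qquad\square$$

If $p<(M+1)\ln2h$, then $B<1$, while always $\Delta_L^l\ge1$. The condition on $p$ may therefore be assumed in the applications below.

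**Theorem 1.** *Let $M=\lceil(k+s)/h\rceil$ and $p=\lfloor l/(h(M+1))\rfloor\ge1$. There is a family $A$ of VC-dimension at most $h$ on at most $2L$ objects such that*
$$\Lambda(A)\ge B(h,k,p,M).$$

**Proof.** Let $X$ consist of $L$ ordered padding objects and all triples $(c,i,j)$ with $1\le c\le h$, $1\le i\le p$, and $0\le j\le M$. For $v\in\{1,\dots,p\}^h$, let $a_v$ equal 1 exactly on the triples $(c,v_c,j)$. These algorithms form $A$. Two triples with the same $c$ either always receive equal outputs or never both receive 1. Hence the VC-dimension is at most $h$. Take $y^*\equiv0$.

For $d\in D$, put $U(d)=\{(c,i,j):j\le d_{ci}\}$, so that $|U(d)|\le l$. Complete $U(d)$ by initial segments of the padding objects to a set $S(d)$ of length $l$ and to a set $Z(d)$ of length $L$. With $t=k$, the relation $d\prec d'$ implies $S(d)\subset Z(d')$.

Given a method $\mu$ of excess $s$, define $f$ by $\mu(S(d))=a_{f(d)}$. Since
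$$n(a_v,S(d))=h+\sum_c d_{c,v_c},$$
condition (2) holds. Every set $Z(d')$ contains all triples $(c,i,0)$, so different algorithms have different error vectors on it.

By Lemma 1, the mean of $\Delta_L^l(\mu,Z(d'))$ over $d'$ is at least $B(h,k,p,M)$. The distribution of $d'$ does not depend on $\mu$. For a randomized method, we may therefore average over $\mu$ and then fix a suitable $d'$. $\square$

We now construct a method that attains this order of growth. It combines three known devices: the choice of representatives by a well-ordering [4], the search for a slowly growing layer [8], and sampling by common random priorities [9]. Its closest analogue is the exponential mechanism of differential privacy [10]. Families of point functions, similar to the one in Theorem 1, are also hard for private methods that stay in $A$ [11]. That argument compares output probabilities on neighboring data sets, which a bound on $\Delta_L^l$ does not control.

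Fix a well-ordering of $A$ and an integer $t$ with $1\le t\le k$, and put $r=\lfloor s/t\rfloor$. For a finite set $U$, let $A(U)$ consist of the first member of each class of algorithms that coincide on $U$. If $S\subset Z$, then $A(S)\subseteq A(Z)$.

For $Z=X^L$, put
$$A^*=\{a\in A(Z):n(a,Z)\le n^*(Z)+s+2k\}.$$
For $b\in A^*$ and a $k$-element set $K\subset Z$, let $V(b,K)$ consist of all $a\in A^*$ that satisfy $n(a,Z)=n(b,Z)$ and differ from $b$ on at most $t$ objects of $K$. Define
$$q(b)=\min_K|V(b,K)|,\qquad T(Z)=\Delta^A(k)\,|A^*|^{1/(r+1)}\sum_{b\in A^*}\frac1{q(b)}.$$
The members of $A^*$ with a given number of errors on $Z$ will be called a layer. There are at most $s+2k+1$ nonempty layers. Each contributes at least 1 to the sum, so $T(Z)\ge1$.

**Lemma 2.** *There is a randomized method of excess $s$ such that, for all $y^*$ and $Z=X^L$,*
$$\mathrm E\,\Delta_L^l(\mu,Z)\le1+k\,T(Z)\ln L.\tag{3}$$
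*If $X$ is finite, there is a deterministic method of excess $s$ such that, for all $y^*$ and $Z=X^L$,*
$$\Delta_L^l(\mu,Z)\le6L\,T(Z)\ln(2|X|).\tag{4}$$

**Proof.** Give the algorithms independent priorities $\pi(a)$, uniform on $[0,1]$. Only finitely many of them are used for a given $Z$. For a training set $S$, put
$$G_i=\{a\in A(S):n(a,S)\le n^*(S)+it\},\qquad 0\le i\le r+1.$$
Since $|G_0|\ge1$, there is an $i\le r$ for which
$$|G_{i+1}|\le|G_{r+1}|^{1/(r+1)}|G_i|.$$
Take the least such $i$ and write $G(S)=G_i$. This set does not depend on $\pi$. The method returns the member of $G(S)$ of least priority, with ties resolved by the well-ordering. Its excess is at most $rt\le s$.

Let $S=Z\setminus K$ and $b=\mu(S)$. Since $n^*(S)\le n^*(Z)$ and $(r+1)t\le s+k$, we have $G_{r+1}\subseteq A^*$. Every $a\in V(b,K)$ satisfies
$$n(a,S)=n(a,Z)-n(a,K)\le n(b,S)+t,$$
so it coincides on $S$ with a member of $G_{i+1}$. At most $\Delta^A(k)$ members of $A(Z)$ have given outputs on $S$. Therefore,
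$$q(b)\le\Delta^A(k)|G_{i+1}|\le\Delta^A(k)\,|A^*|^{1/(r+1)}|G(S)|.\tag{5}$$

Fix $\lambda>0$, and call $S$ exceptional if all priorities in $G(S)$ exceed $\lambda/|G(S)|$. This has probability at most $e^{-\lambda}$. If $S$ is not exceptional, then, by (5), its output $b$ satisfies
$$\pi(b)\le\lambda\,\Delta^A(k)\,|A^*|^{1/(r+1)}/q(b).$$
Let $W$ be the number of all $b\in A^*$ satisfying this inequality. Then $\mathrm EW\le\lambda T(Z)$, and $\Delta_L^l$ is at most $W$ plus the number of exceptional subsets of $Z$. Taking $\lambda=k\ln L$ gives (3).

For (4), take $\lambda=2L\ln(2|X|)$. Since $W$ is a sum of independent indicators,
$$\mathrm P\{W\ge3\lambda T(Z)\}\le e^{-3\lambda T(Z)}\,\mathrm Ee^W\le e^{(e-4)\lambda T(Z)}\le e^{-\lambda}.$$
Thus, the probability that this event occurs or that $Z$ has an exceptional subset is at most $(C_L^k+1)e^{-\lambda}\le2^Le^{-\lambda}$. There are at most $(2|X|)^L$ sets $Z$ with outputs, so the total probability is at most $|X|^{-L}<1$. Hence one choice of priorities works for all of them. $\square$

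**Theorem 2.** *For any family $A$, bounds (3) and (for finite $X$) (4) hold with $T(Z)$ replaced by*
$$(s+2k+1)\,\Delta^A(k)\,\bigl(\Delta^A(L)\bigr)^{1/(1+\lfloor s/k\rfloor)}.$$

**Proof.** Take $t=k$. Then $q(b)$ is the size of the layer of $b$, and each nonempty layer contributes exactly 1 to the sum in $T(Z)$. Moreover, $|A^*|\le\Delta^A(L)$. $\square$

In the corollaries, $c_1$ and $c_2$ denote positive constants depending only on the fixed parameters, and $L$ is sufficiently large.

**Corollary 1.** *Fix $h$, $k$, and $s$ with $h\mid k$ and $k\mid s$. Then*
$$c_1L^{hk/(k+s)}\le\sup_A\Lambda(A)\le c_2L^{hk/(k+s)}\ln L,$$
*where the supremum is over all families of VC-dimension at most $h$.*

Indeed, $M=(k+s)/h$ in Theorem 1, and $h/(1+s/k)=k/M$. For $s=0,k,2k,\dots$, the optimal exponents are thus $h,h/2,h/3,\dots$. At $s=0$ the first term in (1) is attained up to a constant, with only $h$ testing objects. If $k+s\le h$, then $M=1$, and Theorem 1 shows that the second term in (1) is attained up to a constant. For arbitrary fixed $h,k,s$, the exponent lies between
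$$\frac{k}{\lceil(k+s)/h\rceil}\quad\text{and}\quad\min\left\{k,\ \frac{h}{1+\lfloor s/k\rfloor}\right\}.$$

**Corollary 2.** *Fix $h$ and $k$, and let $s=s(L)$. The supremum in Corollary 1 is bounded by a power of $\ln L$ if and only if $s=\Omega(\ln L/\ln\ln L)$.*

**Proof.** A method of a given excess also has every larger excess. Theorem 2 with excess $\lceil\gamma\ln L/\ln\ln L\rceil$ gives the bound $O((\ln L)^{2+hk/\gamma})$ for every $\gamma>0$. Conversely, suppose that $s=o(\ln L/\ln\ln L)$ along a subsequence. Then $M=o(\ln L/\ln\ln L)$ and $p/(M+1)=L^{1-o(1)}$ in Theorem 1. Hence $\ln B/\ln\ln L\to\infty$ along that subsequence. $\square$

The requirement $\mu(X^l)\in A$, which is part of the setting of [1], is essential for these lower bounds.

**Corollary 3.** *Fix $h$ and $k$, and let $A$ have VC-dimension at most $h$. If algorithms outside $A$ may be returned, there is a randomized method with at most $n^*(X^l)$ training errors and with $\mathrm E\,\Delta_L^l=O(\ln^{k+2}L)$ on all data.*

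**Proof.** Apply Theorem 2 with $s=k\lceil\log_2\Delta^A(L)\rceil$, which gives $O(\ln^2L)$ error vectors in expectation. Correct the returned algorithm $b$ at its first $s$ training errors in a fixed ordering of $X$, or at all of them if there are fewer. The corrected objects are determined by which of the first $s+k$ errors of $b$ on $X^L$ fall into the testing set. Each error vector therefore gives rise to at most $(s+k+1)^k$ new ones. $\square$

We next consider the other main example of [1]. Let $X$ be partially ordered, and let $A$ be the family of all monotone mappings of $X$ to $\{0,1\}$. The width of $X$ is the largest size of an antichain. By Dilworth's theorem [12], a finite set of width at most $w$ splits into $w$ chains.

If $y^*$ is monotone, localization is very strong. The least monotone algorithm that is correct on the training set errs only on testing objects. In each chain, its errors form an initial segment of the objects of class 1. Hence $\Delta_L^l\le C_{k+w}^w$ for every $l$. We determine how this changes with the nonmonotonicity degree $\delta(X^L)=n^*(X^L)/L$.

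**Definition 3.** The quantity $\Lambda_m(A)$ is obtained from Definition 2 by restricting the supremum to data with $\delta(X^L)L\le m$.

From now on, $k\ge2$ and $t=\lfloor k/2\rfloor$.

**Theorem 3.** *Suppose that $X$ contains $w$ chains of $2L$ objects each, with objects of different chains incomparable. Let $m\le l$, $M=\lceil(t+s)/w\rceil$, and $p=\lfloor m/(4wM)\rfloor\ge1$. Then*
$$\Lambda_m(A)\ge B(w,t,p,M).$$

**Proof.** Reserve the lowest $L$ objects of the first chain for padding, and give them output 0. From the other objects, select $p$ successive blocks of $4M$ objects in each chain. In increasing order, the outputs in every block are
$$\underbrace{1\dots1}_{M}\ \underbrace{0\dots0}_{M}\ \underbrace{1\dots1}_{M}\ \underbrace{0\dots0}_{M}.$$
Let $d$ be a $w\times p$ array. From block $i$ of chain $c$, take the $2M$ middle objects and the first $d_{ci}$ objects of each outer quarter. This gives at most $4wpM\le l$ objects. Complete them by initial segments of the padding to sets $S(d)$ and $Z(d)$ of lengths $l$ and $L$.

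Increasing an entry by 1 adds two objects. Since $2t\le k$, the relation $d\prec d'$ implies $S(d)\subset Z(d')$. The zero algorithm makes at most $2wpM\le m$ errors on $Z(d')$, so these sets are admissible in Definition 3.

On each chain, a monotone algorithm equals 0 below a cut and 1 above it. The blocks of chain $c$ in $S(d)$ contain equally many ones and zeros, say $z_c$. The number of errors on these blocks is $z_c+\varphi$, where $\varphi$ is the number of their ones below the cut minus the number of their zeros below it. As the cut passes through block $i$, the value of $\varphi$ changes as
$$0\ \longrightarrow\ d_{ci}\ \longrightarrow\ d_{ci}-M\ \longrightarrow\ d_{ci}\ \longrightarrow\ 0.$$

Let $f_c(d)$ be the largest $i$ for which $\mu(S(d))$ equals 0 on the first middle object of block $i$ in chain $c$. If there is no such $i$, put $f_c(d)=1$. In either case $\varphi\ge d_{c,f_c(d)}-M$, and so
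$$n(\mu(S(d)),S(d))\ge\sum_c\bigl(z_c-M+d_{c,f_c(d)}\bigr).$$

If every row of $d$ contains a zero, cut each chain at the center of a corresponding block. Since the chains are incomparable, these cuts extend to a monotone mapping on $X$. It makes $\sum_c(z_c-M)$ errors on $S(d)$, and (2) follows.

The value $f(d)$ is determined by the outputs on middle objects, which belong to every $Z(d')$. Different values of $f$ therefore give different error vectors. We conclude by Lemma 1 with $h=w$, as in Theorem 1. $\square$

In this construction, two objects must be removed to improve one cut relative to all the others. The next theorem shows that the resulting loss of a factor of 2 in $k$ is unavoidable for every order of bounded width.

**Theorem 4.** *Let $X$ have width at most $w$. Put $\rho=2^{2^{w-1}}$ and $N=(2m+2s+4k+1)^w$. On all data with $\delta(X^L)L\le m$, bounds (3) and (for finite $X$) (4) hold with $T(Z)$ replaced by*
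$$2\rho\,(s+2k+1)(k+1)^w\,N^{1/(1+\lfloor s/t\rfloor)}(1+\ln N).$$
*The methods do not depend on $m$.*

**Proof.** Split $Z$ into $w$ chains, and represent each member of $A(Z)$ by the vector of positions of its cuts. Two members of $A^*$ differ on at most $2(m+s+2k)$ objects. Each coordinate thus takes at most $2(m+s+2k)+1$ values on $A^*$, and $|A^*|\le N$. Splitting a set of $k$ objects into chains similarly gives $\Delta^A(k)\le(k+1)^w$. It remains to show that each layer contributes at most $2\rho(1+\ln N)$ to $\sum1/q(b)$.

By the Erdős–Szekeres theorem [13], a sequence of $u^2+1$ numbers has a weakly monotone subsequence of length $u+1$. Given $\rho+1$ members of $A(Z)$, sort them by the first coordinate and apply this theorem to each of the other coordinates. We obtain three algorithms $a,b,a'$ such that every cut of $b$ lies weakly between the corresponding cuts of $a$ and $a'$. The subsets of $Z$ on which $a$ and $a'$ differ from $b$ are disjoint. Hence, on any $k$-element set $K\subset Z$, one of $a,a'$ differs from $b$ on at most $t$ objects.

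List a layer as $b_1,b_2,\dots$ in nondecreasing order of $q$. For each of its members $b$, choose $K_b$ with $|V(b,K_b)|=q(b)$. Fix $j$, and form a graph on $\{b_1,\dots,b_j\}$ by joining each $b$ to the other vertices that belong to $V(b,K_b)$. By the preceding paragraph, every independent set of this graph has at most $\rho$ vertices.

On the other hand, any $u$ vertices span at most $(q(b_j)-1)u$ edges. Every subgraph thus has a vertex of degree at most $2q(b_j)-2$, and the graph can be colored with $2q(b_j)-1$ colors. It follows that $j\le2\rho\,q(b_j)$. Summing the inequalities $1/q(b_j)\le2\rho/j$ over $j\le N$ completes the proof. $\square$

**Corollary 4.** *Fix $w$, $k$, and $s$ with $2w\mid k$ and $k\mid2s$. Then, for $1\le m\le l$,*
$$c_1m^{wk/(k+2s)}\le\sup_X\Lambda_m(A)\le c_2m^{wk/(k+2s)}\ln^2L,$$
*where the supremum is over all partially ordered sets of width at most $w$.*

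In particular, take a sufficiently long chain, which is the most favorable order for the cross-validation bound of [1], and let $k=2$. Every empirical risk minimizer then has local growth $\Omega(m)$ on some set with at most $m$ noisy outputs. One additional training error allows a randomized method to reduce the expected value to $O(\sqrt m\ln^2L)$, and the exponent $1/2$ cannot be lowered.

The same construction applies to linear classifiers.

**Corollary 5.** *Let $A$ consist of the indicators of closed half-spaces in $\mathbb R^w$. For fixed $w$, $k$, and $s$ with $2w\mid k$ and $k\mid s$,*
$$c_1L^{wk/(k+2s)}\le\Lambda(A)\le c_2L^{wk/(k+s)}\ln L.$$

**Proof.** The upper bound follows from Theorem 2 and the estimate $\Delta^A(L)=O(L^w)$ [14].

For the lower bound, use the blocks of Theorem 3 with $m=\lfloor l/2\rfloor$, and place chain $c$ on the $c$th positive coordinate semiaxis. Before padding, add to each chain $s+1$ objects of class 0 below the blocks and $s+1$ objects of class 1 above them. Any positive cuts $\tau_1,\dots,\tau_w$ are realized by the algorithm $[\sum_cx_c/\tau_c\ge1]$.

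On each semiaxis, a linear classifier is nondecreasing or nonincreasing. It makes $z_c\pm\varphi\ge z_c-M$ errors on the blocks. If it is nonincreasing, it also makes at least $s+1$ errors on the added objects. Therefore, when every row of $d$ contains a zero, a method of excess $s$ returns an algorithm that is nondecreasing on all the chains. The rest of the proof of Theorem 3 is unchanged. $\square$

Thus, for linear classifiers with $s=0$ and $k=2w$, no rule for resolving ties makes the worst-case local growth function smaller in order than the growth function of the whole family.

The lower bounds concern the factor $\Delta_L^l$ and do not assert that the methods actually overfit. The sets used in them are admissible in the combinatorial setting of [1], but they are not constructed as i.i.d. samples. Two questions remain open. The first is the correct order when $k$ grows as a power of $L$, since our bounds differ by factors polynomial in $k$. The second is whether the factor $L\ln(2|X|)$ in (4) can be removed, which would make the exponents in Corollaries 1 and 4 exact for deterministic methods as well.
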